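# Varimax Rotation of Overlapping Patches Recovers the Shocks and Impulse Responses of a Multivariate Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional time series methods cut a record into patches, keep the leading principal components of each variable, and often rotate the scores by varimax. We determine what this rotation estimates and how much data it needs. For a multivariate linear process driven by independent leptokurtic shocks, varimax applied to the whitened, stacked scores performs blind deconvolution. Each rotated score isolates one type of shock at one time, and its loading is the impulse response to that shock on the retained frequency band. The process may be noncausal or noninvertible. For patches of length $n$ and every amount of overlap, Kaiser's criterion succeeds with $n^{2+\eta}$ patches. With $n^{2-\eta}$ patches it fails, because it memorizes individual patches. A clipped criterion succeeds with $n^{1+\eta}$ patches, and the exponent one is optimal. Overlap and clipping therefore reduce the required record length from $n^3$ to nearly the length of one patch.

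## 1 Introduction

Geomagnetic indices record the response of the magnetosphere to irregular bursts of forcing. A storm has a rapid onset and a slow recovery, and it reaches different indices with different delays. Covariances cannot identify such a response. For instance, a scalar series and its time reversal have the same covariance function, and hence the same functional principal components.

Yu, Zou, Pulkkinen and Chen (2026) forecast these indices from overlapping patches. They apply functional principal component analysis (FPCA) to each variable, rotate the scores by varimax, and fit a vector autoregression. Two ideas motivate this design: the rotation should give interpretable patterns that are localized in time, and overlap should increase the effective sample size. Their theory concerns coverage with a fixed number of components and leaves both ideas unproved. We study the two together, with a number of components proportional to the patch length.

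### 1.1 Varimax and Blind Deconvolution: Brief Literature

Rohe and Zeng (2023) showed that the varimax rotation of Kaiser (1958) identifies $K$ independent leptokurtic factors from $K$ principal components. Zhai et al. (2020) proved related results for dictionary learning. For independent component analysis (ICA) with independent observations, Auddy and Yuan (2025) showed that the optimal sample size is linear in the dimension and that the sample kurtosis does not attain it. Our exponents are the time series counterparts of that distinction.

These results do not apply to patches, for two reasons. First, truncated scores mix more shocks than there are scores, so the ICA model fails. Second, a record of length $n^{1+\eta}$ contains only about $n^\eta$ disjoint patches, far fewer than the dimension.

Maximizing the kurtosis of a single filtered series is the minimum entropy deconvolution of Wiggins (1978) and Donoho (1981); Tugnait (1997) treats several channels. Lii and Rosenblatt (1982) identify the phase of a non-Gaussian linear process from higher-order spectra. We use the same source of identification. However, after truncation a single optimized filter distorts the response (Remark 1).

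ICA on image patches has long been observed to give localized filters (Bell and Sejnowski, 1997). Recent analyses concern one neuron (Lufkin, Saxe and Grant, 2024) or one non-Gaussian direction (Ricci, Bardone and Goldt, 2025). We know of no earlier recovery theorem for a full rotation of truncated, overlapping patches.

### 1.2 Our Contribution

We prove that the rotation separates the shocks and recovers their impulse responses, including their phases. We also determine the exponent of the number of patches required, and show that it does not depend on the overlap. Table 1 gives the resulting record lengths.

| Criterion | Patches required | Record length, maximal overlap | Record length, no overlap |
|---|---|---|---|
| Kaiser's varimax | $n^2$ | $n^2$ | $n^3$ |
| Clipped varimax | $n$ | $n$ | $n^2$ |

*Table 1. Thresholds for recovery, up to factors $n^\eta$ with $\eta>0$ arbitrary.*

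Section 2 introduces the data model. Section 3 describes the procedure and states the results. Section 4 discusses geomagnetic indices, and Section 5 concludes. All proofs are in the Supplementary Materials.

## 2 Shock-Driven Time Series Data

We observe a centred $m$-variate series
$$
X_t=\sum_{j\in\mathbb Z}\Psi_j\varepsilon_{t-j},\qquad \Psi_j\in\mathbb R^{m\times m}.
$$
The $i$th column of $(\Psi_j)_j$ is the impulse response to shock $i$. Write $\Psi$ for the convolution operator on $\ell^2(\mathbb Z;\mathbb R^m)$, and $\hat\Psi(\xi)=\sum_j\Psi_je^{-2\pi \mathrm i j\xi}$. Hats always denote Fourier transforms. Series $p$ has spectral density $f_p=\sum_i|\hat\Psi_{pi}|^2$ on $[-1/2,1/2]$.

**Assumption 1 (Shocks).** The vectors $\varepsilon_t$ are i.i.d. with independent coordinates. Coordinate $i$ has mean zero, variance one, a finite exponential moment, and excess kurtosis $\kappa_i=\mathbb E\varepsilon_{t,i}^4-3>0$.

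**Assumption 2 (Responses).** We have $\|\Psi_j\|\le Ce^{-c|j|}$, and $\det\hat\Psi(\xi)\ne0$ for all $\xi$.

This allows noncausal and noninvertible vector ARMA models without unit roots.

## 3 Model Architecture and Guarantees

### 3.1 FPCA and Rotation

**Patch construction.** For a stride $1\le s\le n$, let
$$
y_d=(X_{ds+1},\dots,X_{ds+n})\in\mathbb R^{mn},\qquad 0\le d<D .
$$
The overlap ratio is $1-s/n$, and the record has length $(D-1)s+n$. Put $\Sigma=\mathbb Ey_0y_0^\top$ and $\Sigma_D=D^{-1}\sum_dy_dy_d^\top$.

**Functional representation.** Let $V_p$ be the span of the leading $K_p$ eigenvectors of the diagonal block of $\Sigma_D$ that belongs to series $p$. Set $V=\bigoplus_pV_p$ and $K=\sum_pK_p$.

**Rotation.** Call a basis $a_1,\dots,a_K$ of $V$ *admissible* if $a_k^\top\Sigma_Da_l=1\{k=l\}$. Admissible bases correspond exactly to orthogonal rotations of the whitened, stacked scores. The rotated scores are $Z_{dk}=\langle a_k,y_d\rangle$. We maximize
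$$
\mathcal V_B(a)=\frac1{KD}\sum_{k,d}\varphi_B(Z_{dk}),\qquad
\varphi_B(z)=\begin{cases}z^4,&|z|\le B,\\ 4B^3|z|-3B^4,&|z|>B.\end{cases}
$$
For $B=\infty$ this is Kaiser's criterion without row normalization, up to constants. For finite $B$ we call it *clipped varimax*.

**Back-projection.** The loading of score $k$ is $\ell_k=D^{-1}\sum_dZ_{dk}y_d=\Sigma_Da_k$.

### 3.2 Recovery Guarantees

**Assumption 3 (Retained bands).** For each $p$, $K_p/n\to b_p\in(0,1/2]$ in probability. There is a level $\lambda_p$ such that $f_p(\xi)>\lambda_p$ for $|\xi|<b_p/2$ and $f_p(\xi)<\lambda_p$ for $|\xi|>b_p/2$. Finally, $\hat\Psi_{pi}\equiv0$ whenever $b_i<b_p$.

The spectral condition holds whenever $f_p$ is strictly decreasing in $|\xi|$. The last condition is empty if the $b_p$ are equal. Otherwise it says that series retained at higher resolution are exogenous to those retained at lower resolution.

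Throughout, $n\to\infty$ and $D\le n^A$, where $A$ and $\eta\in(0,1)$ are fixed. The stride may vary arbitrarily with $n$. Constants $c,C>0$ do not depend on $n$, $s$ or $D$. "With high probability" means with probability tending to one.

Extend vectors in $\mathbb R^{mn}$ by zero to $\mathbb Z$, and let $T$ denote restriction to the times $1,\dots,n$. Then $\langle a,y_0\rangle=\langle\Psi^*a,\varepsilon\rangle$, so $\Psi^*a$ lists the weights that a score puts on the shocks. With $S(t)=\sin(\pi t)/(\pi t)$, define
$$
S_{i,x}(t)=\sqrt{b_i}\,S\{b_i(t-x)\}\,e_i,\qquad t\in\mathbb Z,\ x\in\mathbb R .
$$
The variable $\langle S_{i,x},\varepsilon\rangle$ is shock $i$, low-pass filtered and read at time $x$. The sequence $\Psi S_{i,x}$ is the $i$th impulse response, restricted to the retained band and shifted to $x$.

For $u=(u^1,\dots,u^m)\in\ell^2(\mathbb Z;\mathbb R^m)$, put
$$
\delta(u)=\min_{\pm,\,i,\,x}\|u\mp S_{i,x}\|,\qquad \mathcal K(u)=\sum_i\kappa_i\|u^i\|_4^4 ,
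$$
so that $\mathbb E\langle u,\varepsilon\rangle^4=3\|u\|^4+\mathcal K(u)$. Let $\mathcal S$ be the span of the orthonormal system $\{S_{i,j/b_i}:1\le i\le m,\ 1\le j\le K_i\}$.

**Proposition 1 (Population gap).** *Every orthonormal basis $v_1,\dots,v_K$ of $\mathcal S$ satisfies*
$$
\sum_k\mathcal K(v_k)\le\frac23\sum_i\kappa_ib_iK_i-c\sum_k\delta(v_k)^2 .
$$
*Equality holds for the system that defines $\mathcal S$.*

**Proposition 2 (Uniform laws at every stride).** *Under Assumptions 1–2, let $D\ge n^{1+\eta}$.*

*(a) $\|\Sigma_D-\Sigma\|_{\rm op}=o_P(1)$.*

*(b) The following uniform bound holds:*
$$
\sup_{\|a\|\le1,\ \theta\in\mathbb R}\Big|\frac1D\sum_d|\langle a,y_d\rangle-\theta|-\mathbb E|\langle a,y_0\rangle-\theta|\Big|=O_P\Big(\sqrt{\tfrac{\log\log n}{\log n}}\Big).
$$

*(c) If $D\ge n^{2+\eta}$, then $\sup_{\|a\|\le1}|D^{-1}\sum_d\langle a,y_d\rangle^4-\mathbb E\langle a,y_0\rangle^4|=o_P(1)$.*

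**Theorem 1 (Recovery).** *Under Assumptions 1–3, suppose that either*

- *$D\ge n^{1+\eta}$, $B\to\infty$ and $B\le(\log n)^{1/7}$; or*
- *$D\ge n^{2+\eta}$ and $B=\infty$.*

*Let $a_1,\dots,a_K$ be any admissible basis that maximizes $\mathcal V_B$ to within $o_P(1)$. Then there are signs $\sigma_k$, labels $i_k$ and centres $x_k$ such that*
$$
\frac1K\sum_k\|\Psi^*a_k-\sigma_kS_{i_k,x_k}\|^2=o_P(1),\qquad
\frac1K\sum_k\|\ell_k-\sigma_kT\Psi S_{i_k,x_k}\|^2=o_P(1). \tag{1}
$$
*Moreover, after discarding $o_P(n)$ components, each label $i$ occurs $b_in+o_P(n)$ times. Its ordered centres $x_{(j)}$ lie in $[-C,n+C]$ and satisfy*
$$
\sum_j|x_{(j+1)}-x_{(j)}-1/b_i|=o_P(n). \tag{2}
$$

The first expression in (1) is the mean squared difference, on a new patch, between the rotated scores and the filtered shocks. By (2), every type of shock is recovered across the whole patch, at its Nyquist spacing. The exponent one cannot be lowered for this procedure, because no admissible basis exists when $D<K$.

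**Theorem 2 (Memorization).** *Under Assumptions 1–3, let $n^{1+\eta}\le D\le n^{2-\eta}$. With high probability, every admissible basis that attains at least half the maximum of $\mathcal V_\infty$ satisfies*
$$
\frac1K\sum_k\max_dZ_{dk}^2\ge cn,\qquad \frac1K\sum_k\delta(\Psi^*a_k)^2\ge c .
$$

**Remark 1.** Among unit functions with spectrum in $[-1/2,1/2]$, the largest value of $\int v^4$ is $0.68698\ldots$ (Garsia, Rodemich and Rumsey, 1969). The function $S$ gives only $2/3$. A single band-limited filter of maximal kurtosis is therefore not an ideal low-pass filter, and its loading has a distorted amplitude. Optimizing a complete orthogonal basis removes this bias.

## 4 Implications for Geomagnetic Index Forecasting

The retained fractions $K_p/n_p$ reported by Yu et al. (2026) lie between 0.06 and 0.42, within the range allowed by Assumption 3.

As a simple storm model, take $m=1$ and $\Psi_j=\phi^j1\{j\ge0\}$ with $0<\phi<1$. This pulse and its mirror image have the same population FPCA. By Theorem 1, their rotated loadings differ: each reproduces the orientation of its own pulse.

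For the SME index at the 24-hour horizon, Yu et al. retain 200 components from 9,128 patches. This sample size lies between $K$ and $K^2$. Our asymptotic results do not say on which side of the threshold a particular data set falls. Theorem 2 does suggest a diagnostic: many rotated scores with $\max_dZ_{dk}^2$ of order $n$ are the signature of memorization.

## 5 Conclusion

Varimax rotation of whitened patch scores estimates the shocks of a linear process and the responses to them. At the level of exponents, an overlapping patch is worth as much as a disjoint one. Clipping reduces the number of patches needed from quadratic to nearly linear.

The results have several limits. We whiten the scores before rotating them; without whitening, Kaiser's criterion has a variance term that favours the unrotated components. The series share one time grid, and we do not treat measurement error or presmoothing. The theorems concern approximate global maximizers and do not show that an iterative algorithm finds one. Finally, rotation preserves the span of the scores, so we make no claim about the accuracy of unrestricted linear forecasts.

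## Supplementary Materials

### S1 Proof of Proposition 1

Let $I=[-1/2,1/2]$. For a real function $v\in L^2(\mathbb R)$ with norm one and spectrum in $I$, define
$$
\Delta(v)=\frac56-2\int\xi^2|\hat v|^2-\int v^4 .
$$

**Lemma S1.** *For an absolute constant $c>0$, $\Delta(v)\ge c\inf_{\pm,x}\|v\mp S(\cdot-x)\|^2$.*

*Proof.* We use the sampling theorem repeatedly. Functions with spectrum in $I$ satisfy $\langle v,w\rangle=\sum_{t\in\mathbb Z+x}v(t)w(t)$ for every $x$. Functions with spectrum in $2I$ satisfy $\|F\|^2=\frac12\sum_{t\in\mathbb Z/2}F(t)^2$. Also,
$$
\int v^4=\int_O\prod_{j=1}^4\hat v(\xi_j)\,d\xi_1d\xi_2d\xi_3,\qquad O=\{\xi\in I^4:\textstyle\sum_j\xi_j=0\}.
$$
The set $O$ has measure $2/3$, and each marginal has density $3/4-\xi^2$.

*Step 1: the modulus.* Let $g=|\hat v|$, and let $u$ be the real even function with $\hat u=g$. Then $\Delta(v)\ge\Delta(u)$. Put $\alpha=u(0)=\langle u,S\rangle$ and $\beta^2=1-\alpha^2$.

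The transform of $S^2$ is $(1-|\xi|)_+$. Expanding both squares below therefore gives the identity
$$
\Delta(u)=\iint_{I^2}(1-|\xi-\xi'|)\{g(\xi)-g(\xi')\}^2\,d\xi\,d\xi'-\|u^2-S^2\|^2 .
$$
Since $g$ is even, we may average the kernel over $\xi'\mapsto\pm\xi'$. The result is $1-\max(|\xi|,|\xi'|)\ge1/2$, so the double integral is at least $\beta^2$.

We evaluate the last norm by sampling. At the integers, $\sum_{j\ge1}u(j)^2=\beta^2/2$, and so
$$
\sum_{t\in\mathbb Z}(u^2-S^2)^2(t)\le\beta^4+2(\beta^2/2)^2=\tfrac32\beta^4 .
$$
At the half-integers, set $x_j=\sqrt2\,u(j+\frac12)$ and $z_j=\sqrt2\,S(j+\frac12)$ for $j\ge0$. These are unit vectors with inner product $\alpha$. Hence
$$
\sum_{t\in\mathbb Z+1/2}(u^2-S^2)^2(t)=\tfrac12\sum_j(x_j^2-z_j^2)^2\le\tfrac12\|xx^\top-zz^\top\|_F^2=\beta^2 .
$$
Thus $\Delta(u)\ge\beta^2/2-3\beta^4/4$, which is at least $\beta^2/20$ when $\beta^2\le0.6$.

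If instead $\alpha^2<0.4$, the sharp Hausdorff–Young inequality (Beckner, 1975) and Hölder's inequality give
$$
\int u^4\le\frac4{3\sqrt3}\|g\|_{4/3}^4\le\frac4{3\sqrt3}\alpha^2<0.308 .
$$
Then $\Delta(u)\ge1/3-0.308>1/40$. In both cases,
$$
\|g-1\|_{L^2(I)}^2\le2\beta^2\le80\,\Delta(u). \tag{S1}
$$

*Step 2: removing the modulus.* Write $\hat v=g\hat w$, where $w$ is real and $|\hat w|=1_I$. By (S1), $\|v-w\|^2\le80\Delta(v)$. With $H=1-\operatorname{Re}\prod_j\hat w(\xi_j)\in[0,2]$, we have
$$
\Delta(w)=\int_OH,\qquad \Delta(v)-\Delta(u)=\int_OH\prod_jg(\xi_j).
$$
The part of $O$ on which some $g(\xi_j)<1/2$ has measure at most $16\|g-1\|^2$. On the rest, $\prod_jg(\xi_j)\ge1/16$. Therefore $\Delta(w)\le C\Delta(v)$, and it suffices to prove the lemma for $w$.

*Step 3: the phase.* We may assume $\Delta(w)<1/24$, that is, $\int w^4>5/8$. After a translation and a change of sign, $w(0)=\|w\|_\infty$. Redefine $\alpha=w(0)$ and $\beta^2=1-\alpha^2$.

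First, $\alpha^2\ge\int w^4>1/2$. On each of $\mathbb Z$ and $\mathbb Z+\frac12$, the values $w(t)^2$ sum to one and are at most $\alpha^2$. Hence $\int w^4\le\alpha^4+\beta^4$, which forces $\alpha^2>3/4$.

If $\beta=0$ we are done. Otherwise write $w=\alpha S+\beta h$, where $\|h\|=1$ and $h(0)=h'(0)=0$. The function $h(t)/t$ has spectrum in $I$, so its square is orthogonal to $\cos2\pi t$. Consequently
$$
\int S^2h^2=\frac1{2\pi^2}\int\frac{h(t)^2}{t^2}\,dt=\frac1{2\pi^2}\sum_{j\ne0}\frac{h(j)^2}{j^2}\le\frac1{2\pi^2}.
$$
We also have $\int h^4\le1$, and thus $|\int Sh^3|\le(\sqrt2\pi)^{-1}$. Finally,
$$
\beta\int S^3h=\int_I\Big(\xi^2-\frac1{12}\Big)(1-\operatorname{Re}\hat w)\le\frac{1-\alpha}6 .
$$
Expanding $\Delta(w)=\frac23-\int(\alpha S+\beta h)^4$ gives
$$
\frac{\Delta(w)}{\beta^2}\ge\frac23(1+\alpha^2)-\frac{2\alpha^3}{3(1+\alpha)}-\frac{3\alpha^2}{\pi^2}-\frac{2\sqrt2}{\pi}\alpha\beta-\beta^2
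\ge\frac23-\frac{\sqrt6}{2\pi}-\frac14>\frac1{40}.
$$
Here we used $\alpha/(1+\alpha)\le1/2$, $3/\pi^2<1/3$ and $\beta^2<1/4$. Since $\|w-S\|^2\le2\beta^2$, the lemma follows. ∎

*Proof of Proposition 1.* Let $I_i=b_iI$. Let $\mathcal H$ be the space of $u\in\ell^2(\mathbb Z;\mathbb R^m)$ for which each $\hat u^i$ is supported in $I_i$. On $\mathcal H$, define the quadratic form
$$
\mathcal L(u)=\sum_i\kappa_ib_i\int_{I_i}\Big(\frac56-\frac{2\xi^2}{b_i^2}\Big)|\hat u^i|^2 .
$$
The weight in parentheses is at least $1/3$.

For a unit vector $u\in\mathcal H$, put $\mu_i=\|u^i\|^2$. Write $u^i(t)=\sqrt{\mu_ib_i}\,w_i(b_it)$, with $w_i$ a unit function with spectrum in $I$. Because $b_i\le1/2$, Poisson summation gives $\|u^i\|_4^4=\mu_i^2b_i\int w_i^4$. Therefore
$$
\mathcal L(u)-\mathcal K(u)\ge\sum_i\kappa_ib_i\Big\{\tfrac13\mu_i(1-\mu_i)+\mu_i^2\Delta(w_i)\Big\}.
$$
Let $i$ maximize $\mu_i$, so that $\mu_i\ge1/m$. The right side is at least $c\{1-\mu_i+\Delta(w_i)\}$. By Lemma S1, this is at least $c\,\delta(u)^2$.

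Now sum over an orthonormal basis of $\mathcal S$. The sum of $\mathcal L$ is a trace, so it does not depend on the basis. Since $\mathcal L(S_{i,x})=\mathcal K(S_{i,x})=\frac23\kappa_ib_i$, the proposition follows. ∎

### S2 Proof of Proposition 2

**Reduction to white noise.** Put $L=3\lceil n/s\rceil$ and $q=ms$, so that $qL\le6mn$. Group the shocks into vectors $\zeta_j\in\mathbb R^q$, each covering $s$ consecutive times. Index them so that
$$
w_d=(\zeta_d,\dots,\zeta_{d+L-1})
$$
covers patch $d$ and at least $n$ times on either side of it.

By Assumption 2, $\langle a,y_d\rangle=\langle u,w_d\rangle$ up to an error of at most $e^{-cn}\|a\|$, where $u$ is the corresponding restriction of $\Psi^*a$. This holds in mean square and, with high probability, uniformly in $a$ and $d$. All quantities below are polynomially bounded, so we omit these errors. It suffices to prove the proposition for $\langle u,w_d\rangle$ with $\|u\|\le1$.

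By Rosenthal's inequality, the exponential moment and a union bound, with high probability
$$
\max|\zeta_{j,l}|\le\log^2n,\qquad\max_d\|w_d\|^2\le Cn,\qquad\max_{d\ne d'}|\langle w_d,w_{d'}\rangle|\le n^{3/5}. \tag{S2}
$$
The first maximum is over the polynomially many entries used below. For the last bound, the inner product splits into two sums, each of independent centred products.

Divide the patch indices into blocks $d=kL+r$ with $0\le r<L$. For $v=(v_0,\dots,v_{2L-1})\in\mathbb R^{2qL}$, define
$$
Y_v(kL+r)=\sum_{j=0}^{2L-1}\langle v_j,\zeta_{kL+[r+j]}\rangle ,
$$
where $[\cdot]$ is the residue modulo $2L$. If $u\in\mathbb R^{qL}$ is padded with zeros, then $Y_u(d)=\langle u,w_d\rangle$.

The law of $Y_v(d)$ does not depend on $d$. Block $k$ depends only on $\zeta^{(k)}=(\zeta_{kL},\dots,\zeta_{kL+2L-1})$. Thus the even blocks are independent, and so are the odd blocks.

In this section, hats denote unnormalized discrete Fourier transforms of length $2L$. Diagonalizing the circular convolution gives
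$$
\sum_{d\text{ in block }k}Y_v(d)^2\le\min\Big\{\|v\|^2\max_\omega\|\hat\zeta^{(k)}(\omega)\|^2,\ \|\zeta^{(k)}\|^2\max_\omega\|\hat v(\omega)\|^2\Big\}. \tag{S3}
$$

**Part (a).** We follow the argument of Rudelson (1999), applied to blocks. Write the left side of (S3) as $v^\top M_kv$, so that $\sum_k\mathbb EM_k=D\,\mathrm{Id}$. Bernstein's inequality and (S3) give $\mathbb E\max_k\|M_k\|\le Cn\log^2n$.

Sum over blocks of one parity, and put $e=\mathbb E\|\sum(M_k-\mathbb EM_k)\|$. Symmetrization and the matrix Khintchine inequality give
$$
e\le C\sqrt{\log n}\;\mathbb E\Big\|\sum M_k^2\Big\|^{1/2}\le C\sqrt{n\log^3n}\,\sqrt{D+e}.
$$
Hence $e=o(D)$, and
$$
\sup_{\|v\|\le1}\Big|\frac1D\sum_dY_v(d)^2-\|v\|^2\Big|=o_P(1). \tag{S4}
$$
This proves (a).

**Part (b).** The idea is to split a filter according to the size of its Fourier transform. A part with a small transform concentrates strongly. A part with a large transform occupies few frequencies, so its entire output sequence can be covered by a small net.

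Replace by zero every entry of $\zeta$ that exceeds $M=\log^2n$ in modulus. With high probability this changes no entry. It also changes each $Y_v(d)$ with $\|v\|\le1$ by at most $1/n$ in $L^2$. We may therefore work with the truncated entries, for which $|Y_v(d)|\le n$ when $n$ is large. Set
$$
\Lambda=\log^8n,\qquad J=\Big\lfloor\frac{\eta\log n}{2\log\Lambda}\Big\rfloor,\qquad h_v(x)=\mathbb E|Y_v(0)+x| .
$$

*Step 1: averaging out one part.* We claim that, with high probability,
$$
\Big|\frac1D\sum_d\big\{|Y_v(d)+Y_{v'}(d)-\theta|-h_v(Y_{v'}(d)-\theta)\big\}\Big|\le\frac2{\log n} \tag{S5}
$$
simultaneously for all $\theta\in\mathbb R$, all $\Gamma\in\{1,\Lambda,\Lambda^2,\dots\}$, and all $v,v'$ of norm at most one that satisfy
$$
\max_\omega\|\hat v(\omega)\|^2\le\Gamma,\qquad|\operatorname{supp}\hat v|\le\frac{2L\Lambda^J}\Gamma,\qquad|\operatorname{supp}\hat v'|\le\frac{2L}{\Lambda\Gamma}. \tag{S6}
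$$

We may assume $\Gamma\le2L\Lambda^J\le6n^{1+\eta/2}$, since otherwise $v=0$. We may also assume $|\theta|\le2n$, since the expression in (S5) is constant on $\theta\ge2n$ and on $\theta\le-2n$.

Fix $v$ and a deterministic vector $x\in\mathbb R^D$. The function $D^{-1}\sum_d|Y_v(d)+x_d|$ is convex in $\zeta$. By (S3), its Lipschitz constant is at most $\sqrt{2\Gamma/D}$.

Talagrand's (1995) inequality states that a convex $\sigma$-Lipschitz function of independent variables in $[-M,M]$ deviates from its mean by more than $t$ with probability at most $C\exp\{-ct^2/(M\sigma)^2\}$. A deviation of $1/\log n$ therefore has probability at most
$$
C\exp\{-cD/(\Gamma\log^6n)\}. \tag{S7}
$$

Now take nets of mesh $n^{-3}$ for $v$ and for $x$. For a given Fourier support $\Omega$, the vectors $v$ lie in a space of dimension $q|\Omega|$. Counting the supports as well, the net for $v$ has log-cardinality at most $Cn\Lambda^J\log n/\Gamma$.

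If $\hat v'$ has support $\Omega'$, then $Y_{v'}$ is, on each block, a trigonometric polynomial with frequencies in $\Omega'$. Hence, for every realization of $\zeta$, the vector $(Y_{v'}(d)-\theta)_d$ lies in a deterministic space of dimension at most $2D|\Omega'|/L+1$. Its entries are bounded by $3n$. Counting the supports again, the net for $x$ has log-cardinality at most $C\{D/(\Lambda\Gamma)+1\}\log n$.

Both log-cardinalities are $o\{D/(\Gamma\log^6n)\}$. Also $D/\Gamma\ge n^{\eta/2}/6$, and there are $O(\log n)$ values of $\Gamma$. A union bound using (S7) proves (S5), since passing to the nets costs $O(1/n)$.

*Step 2: decomposing a filter.* Fix a zero-padded $u$ with $\|u\|\le1$. Give frequency $\omega$ level $0$ if $\|\hat u(\omega)\|^2\le1$. Give it level $l\ge1$ if $\Lambda^{l-1}<\|\hat u(\omega)\|^2\le\Lambda^l$.

For some $j_0\in\{1,\dots,J\}$, the positive levels congruent to $j_0$ modulo $J$ carry at most $1/J$ of the squared norm of $u$. Let $u^\circ$ be the part of $u$ on these levels. For $g\ge0$, let $v^{(g)}$ be the part on the levels strictly between $j_0+(g-1)J$ and $j_0+gJ$. Since $\|\hat u(\omega)\|^2\le2L$, we have
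$$
u=u^\circ+v^{(0)}+\dots+v^{(G)},
$$
where $G$ is bounded in terms of $\eta$. These parts are real and mutually orthogonal.

Parseval's identity gives $\sum_\omega\|\hat u(\omega)\|^2\le2L$. It follows that (S6) holds for
$$
v=v^{(g)},\qquad v'=\sum_{g'>g}v^{(g')},\qquad\Gamma=\Lambda^{j_0+gJ-1}.
$$
The omitted level supplies the factor $\Lambda$ in the last bound of (S6).

*Step 3: iteration.* Let $W_0,\dots,W_G$ be independent of each other and of the data, with $W_g$ distributed as $Y_{v^{(g)}}(0)$. For $0\le g\le G+1$, define
$$
R_g=\frac1D\sum_d\mathbb E_W\Big|\sum_{g'<g}W_{g'}+\sum_{g'\ge g}Y_{v^{(g')}}(d)-\theta\Big| .
$$
Apply (S5) with $\theta-\sum_{g'<g}W_{g'}$ in place of $\theta$, and integrate over $W$. This gives $|R_g-R_{g+1}|\le2/\log n$.

Let $F=D^{-1}\sum_d|Y_u(d)-\theta|$. By (S4), $|F-R_0|\le2\|u^\circ\|\le2/\sqrt J$. Thus, on a single event of high probability,
$$
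|F-R_{G+1}|\le C/\sqrt J\quad\text{for all }u\text{ and }\theta .
$$

The number $R_{G+1}$ is deterministic. For each fixed $(u,\theta)$, we have $\operatorname{Var}F\le CL/D\le Cn^{-\eta}$. By Chebyshev's inequality, the event above contains an outcome at which $|F-\mathbb EF|\le1/\log n$. Hence $|R_{G+1}-\mathbb EF|\le C/\sqrt J$. Since $J\asymp\log n/\log\log n$, this proves (b).

**Part (c).** We return to the untruncated entries. Let $Y_{(1)}\ge Y_{(2)}\ge\cdots$ be the ordered values of $|\langle u,w_d\rangle|$. Controlling large values through their order statistics follows Adamczak et al. (2010). The next lemma adapts the restricted isometry argument of Krahmer, Mendelson and Rauhut (2014).

**Lemma S2.** *With high probability, $Y_{(j)}^2\le n\log^8n/j$ for all $\|u\|\le1$ and all $j\le n$.*

*Proof.* Let $\mathcal X$ be the set of unit vectors in $\mathbb R^D$ with at most $n$ nonzero entries. By duality, it suffices to show that $\sup_{x\in\mathcal X}\|\sum_dx_dw_d\|\le\sqrt n\log^4n$.

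Write $\sum_dx_dw_d=A_x\zeta$. The matrix $A_x$ is part of a convolution operator. Hence $\|A_x\|_F^2=qL$ and
$$
\|A_x\|_{\rm op}\le\|x\|_\circ:=\sup_t\Big|\sum_dx_de^{\mathrm i dt}\Big| .
$$
For a Rademacher vector $\epsilon$ and a set of matrices $\mathcal A$, Theorem 3.5(a) and inequality (2.1) of Krahmer et al. give
$$
\mathbb E\sup_{A\in\mathcal A}\|A\epsilon\|\le C\sup_{A\in\mathcal A}\|A\|_F+C\int_0^\infty\sqrt{\log N(\mathcal A,\|\cdot\|_{\rm op},t)}\,dt ,
$$
where $N$ denotes the covering number.

Each $x\in\mathcal X$ has $\|x\|_\circ\le\|x\|_1\le\sqrt n$. The norm $\|\cdot\|_\circ$ is comparable to a maximum over $O(D)$ grid points. Maurey's empirical method therefore gives $\log N\le Cn\log^2n/t^2$. For $t\le1$, a volume bound on each support gives $\log N\le Cn\log(n/t)$. The displayed expectation is thus at most $C\sqrt n\log^2n$.

By symmetrization and the contraction principle, replacing $\epsilon$ by $\zeta$ costs a factor of at most $2\,\mathbb E\max|\zeta_{j,l}|\le C\log n$. Markov's inequality completes the proof. ∎

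Put $\tau=\log^4n$. By Lemma S2, fewer than $n$ values exceed $\tau$. Their fourth powers sum to at most $Cn^2\log^{16}n=o(D)$. Also $\mathbb E[Y_u(0)^41\{|Y_u(0)|>\tau\}]\to0$ uniformly in $u$.

It remains to treat $\min\{Y_u(d)^4,\tau^4\}$. Apply Hoeffding's inequality to the even blocks and to the odd blocks. For fixed $u$, the average deviates from its mean by more than $t$ with probability at most $4\exp\{-ct^2D/(L\tau^8)\}$. Here $D/L\ge n^{1+\eta}/3$, while an $n^{-2}$-net of the unit ball has log-cardinality at most $Cn\log n$. A union bound and (S2) prove (c). ∎

### S3 Proof of Theorem 1

We have $a^\top\Sigma a=\|\Psi^*a\|^2\asymp\|a\|^2$. By Proposition 2(a), $\Sigma_D$ is therefore bounded above and below with high probability. In particular, admissible vectors have bounded norm.

*Step 1: the retained subspace.* Let $\Pi$, $P$ and $Q$ be the orthogonal projections onto $V$, $\mathcal H$ and $\mathcal S$. For an orthonormal basis $(\phi_k)$ of $V_p$, put $\rho_p=n^{-1}\sum_k|\hat\phi_k|^2$. Bessel's inequality gives $0\le\rho_p\le1$, and $\int\rho_p=K_p/n$.

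Ky Fan's principle, Proposition 2(a) and Szegő's eigenvalue distribution theorem (Grenander and Szegő, 1958) give $\int f_p\rho_p\ge\int_{I_p}f_p-o_P(1)$. Hence
$$
\int|f_p-\lambda_p|\,|1_{I_p}-\rho_p|=\int(f_p-\lambda_p)(1_{I_p}-\rho_p)=o_P(1).
$$
Since $f_p\ne\lambda_p$ almost everywhere, $\int_{I_p}\rho_p\to b_p$ in probability. The operator $T-\Pi$ is a projection, so
$$
\|(T-\Pi)P\|_F^2=n\sum_p\Big(b_p-\int_{I_p}\rho_p\Big)=o_P(n). \tag{S8}
$$

By Assumption 3, $\hat\Psi(\xi)^*$ preserves the span of $\{e_i:\xi\in I_i\}$. So does its inverse. Thus $\Phi=(\Psi^*)^{-1}$ maps $\mathcal H$ into itself.

By Wiener's lemma, $\Phi$ has summable coefficients. The squared norm of $\Phi S_{i,x}$ outside $[x-R,x+R]$ therefore tends to zero as $R\to\infty$, uniformly in $x$. For each fixed $R$, all but $o_P(n)$ of the centres $j/b_i$ lie in $[1+R,n-R]$. Hence
$$
\|(1-T)\Phi Q\|_F^2=o_P(n),\qquad\|(1-T)Q\|_F^2=o_P(n), \tag{S9}
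$$
where the second bound is proved in the same way.

Write $1-\Pi=(T-\Pi)+(1-T)$ and use $\Phi Q=P\Phi Q$. Then (S8) and (S9) give $\|(1-\Pi)\Phi Q\|_F^2=o_P(n)$. Applying $\Psi^*$, we find that the squared sines of the principal angles between $\mathcal S$ and $\Psi^*V$ sum to $o_P(n)$.

*Step 2: matching the bases.* Fix an admissible basis. Its image under $\Psi^*$ has a Gram matrix within $o_P(1)$ of the identity in operator norm. Orthonormalize this image symmetrically, and map it to $\mathcal S$ by the isometry that pairs the principal vectors. Then apply each orthogonal $K\times K$ matrix to both bases.

This gives a bijection between admissible bases $(a_k)$ and orthonormal bases $(v_k)$ of $\mathcal S$. Uniformly over these bases,
$$
\frac1K\sum_k\|\Psi^*a_k-v_k\|^2=o_P(1). \tag{S10}
$$

*Step 3: the criterion.* For finite $B$,
$$
\varphi_B(z)=\int_{-B}^B6\theta^2(|z-\theta|-|\theta|)\,d\theta .
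$$
By Proposition 2(b), the empirical and population means of $\varphi_B(\langle a,y_d\rangle)$ differ by
$$
O_P\big(B^3\sqrt{\log\log n/\log n}\big)=o_P(1),
$$
uniformly over bounded $a$. Replacing $\varphi_B(z)$ by $z^4$ changes the population mean by at most $Ce^{-cB}$. For $B=\infty$, we use Proposition 2(c) instead.

The map $u\mapsto3\|u\|^4+\mathcal K(u)$ is Lipschitz on bounded subsets of $\ell^2$. In both cases, (S10) therefore gives, uniformly over admissible bases,
$$
\mathcal V_B(a)=3+\frac1K\sum_k\mathcal K(v_k)+o_P(1).
$$
By Proposition 1, an approximate maximizer satisfies
$$
\gamma:=\frac1K\sum_k\delta(v_k)^2=o_P(1).
$$
Choose $\sigma_k,i_k,x_k$ to attain $\delta(v_k)$. With (S10), this proves the first part of (1). The second part follows because $\ell_k=T\Psi\Psi^*a_k+(\Sigma_D-\Sigma)a_k$.

*Step 4: the centres.* Since $\sum_k\|v_k^i\|^2=K_i$, label $i$ occurs $K_i+O(K\sqrt\gamma)$ times.

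Discard the at most $K\sqrt\gamma$ components with $\delta(v_k)>\gamma^{1/4}$. For a large constant $C$, a centre outside $[-C,n+C]$ has $\|(1-T)S_{i,x}\|^2\ge1/2$. By (S9), only $o_P(n)$ of the remaining components have such a centre. Discard these too.

If two remaining components have label $i$, their orthogonality gives
$$
|S\{b_i(x_k-x_l)\}|=|\langle S_{i,x_k},S_{i,x_l}\rangle|\le2\gamma^{1/4}.
$$
Every gap between their centres is therefore at least $(1-o_P(1))/b_i$. There are $b_in+o_P(n)$ gaps, and their sum is at most $n+2C$. This proves (2). ∎

### S4 Proof of Theorem 2

Work on the event of high probability on which (S2) and Lemma S2 hold and $\Sigma_D$ is bounded above and below.

*Step 1: some rotation has a large criterion.* Let $z_d\in\mathbb R^K$ be the score vectors for one admissible basis. Then $D^{-1}\sum_dz_dz_d^\top=\mathrm{Id}$ and $\max_d\|z_d\|^2\le CK$.

Draw $d_1,\dots,d_K$ independently and uniformly, and let $H$ be the matrix with columns $z_{d_k}$. Write $\|H\|_{(r)}$ for its Schatten norms. Taking expectations over this draw only,
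$$
\mathbb E\|H\|_{(2)}^2=K^2,\qquad
\mathbb E\|H\|_{(4)}^4\le K\max_d\|z_d\|^4+K(K-1)K\le CK^3 .
$$
Hölder's inequality gives
$$
\mathbb E\|H\|_{(2)}^2\le(\mathbb E\|H\|_{(1)})^{2/3}\,(\mathbb E\|H\|_{(4)}^4)^{1/3}.
$$
Hence $\|H\|_{(1)}\ge cK^{3/2}$ for some draw.

The polar factor of that matrix has orthonormal columns $r_k$ with $\sum_k\langle r_k,z_{d_k}\rangle\ge cK^{3/2}$. By Jensen's inequality, $\sum_k\langle r_k,z_{d_k}\rangle^4\ge cK^3$. Every basis considered in the theorem therefore satisfies
$$
\frac1K\sum_k\sum_dZ_{dk}^4\ge cn^2 . \tag{S11}
$$

*Step 2: a large criterion requires memorization.* Fix an admissible vector and order its absolute scores as $Y_{(1)}\ge Y_{(2)}\ge\cdots$. We split these into three ranges.

By (S2) and Gershgorin's theorem, any $\lfloor n^{2/5}\rfloor$ of the vectors $w_d$ have a Gram matrix of norm at most $Cn$. Hence $\sum_{j\le n^{2/5}}Y_{(j)}^2\le Cn$. Lemma S2 controls the indices $n^{2/5}<j\le n$. For $j>n$, we use $Y_{(j)}^2\le C\log^8n$ and $\sum_jY_{(j)}^2=D$. Together these give
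$$
\sum_jY_{(j)}^4\le CnY_{(1)}^2+Cn^{8/5}\log^{16}n+CD\log^8n=CnY_{(1)}^2+o(n^2).
$$
Comparison with (S11) proves the first claim.

Finally, the restriction of $S_{i,x}$ to any $O(n)$ consecutive times has $\ell^1$ norm at most $C\log n$, uniformly in $x$. By (S2),
$$
\max_d|Z_{dk}|\le C\sqrt n\,\delta(\Psi^*a_k)+C\log^3n .
$$
Squaring and averaging over $k$ proves the second claim. ∎
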